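# Sensor Noise Laws for Which Weakly Coupled Cutsets Are Optimal for MAP Input Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study maximum a posteriori (MAP) detection of an i.i.d. input that drives a linear network from rest. The sensors have i.i.d. additive noise, and neither the input nor the noise is assumed Gaussian. A noise law *admits a cutset rule* if the sensors on a node cutset perform at least as well as all the sensors behind it, for all hypotheses and horizons, whenever the gain across the cutset is below a threshold that depends only on the noise. The gain is the largest row or column sum of the absolute impulse response. We determine all laws that admit a cutset rule. They are the Gaussian laws and an explicit class of analytic densities with exponential tails. In particular, the rule holds for all networks once it holds for stars. Logistic noise admits the rule with threshold $1/20$. Laplace, uniform and Student noise admit no threshold, whereas a sum of independent Laplace and Gaussian noise admits one.

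## 1. Introduction

Sensors that monitor a network for faults or attacks often cannot be placed where the disturbance enters. A common guideline is to place them on a cut around the input nodes, provided that the network attenuates signals beyond the cut.

Anguluri, Katewa, Roy and Pasqualetti [1] justify this guideline for Gaussian sensor noise. For Gaussian mean and covariance shifts and long horizons, their detectors perform at least as well on the cutset when the gain across it is at most one [1, Theorem 4.4]. They also give a row sum condition that depends on the network size [1, Lemma 4.5], and they single out the non-Gaussian case as difficult [1, Remark 3]. Sarker and Roy [2] prove that $\ell_p$ gains decrease across the cutsets of diffusive networks, and suggest that detection performance does too. We ask which noise laws make such guidelines valid.

The question is related to the comparison of experiments [3]. For location families, comparison amounts to finding a convolution factor [4, 5, 6]. Gaussian linear models are treated in [7]. For other noise laws, the classical notion of self-decomposability covers diagonal gain matrices, and the matrices that yield a factor of a given law form its decomposability semigroup [8]. A network, however, mixes arbitrarily many nodes and time samples. We know of no earlier non-Gaussian law shown to tolerate all such mixing below a dimension-free threshold.

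**Contributions:** First, we characterize the noise laws that admit a cutset rule, with no prior assumption on the law (Theorem 4.1). Second, we show that it suffices to check the rule on star networks. Third, we give an explicit threshold for logistic noise (Theorem 4.4) and a condition on edge weights that does not involve the network size (Corollary 4.5).

The positive results rest on a convolution factorization that is uniform in the dimension, which we prove by a cluster expansion. The negative results use non-Gaussian hypotheses and finite horizons, so they do not address Gaussian inputs alone.

**Mathematical notation:** For a real matrix $A$, $|A|$ is its entrywise absolute value and $\|A\|_\star$ is the largest row or column sum of $|A|$. This norm is submultiplicative, and $\|A\|_2\le\|A\|_\star$. For a measure $\lambda$, we write $\|\lambda\|$ for its total variation norm, $A\lambda$ for its image under $A$, and $\lambda^m$ for its $m$-fold product. Fourier transforms use the kernel $e^{itx}$. The letters $c$ and $C$ denote positive constants that may change between lines.

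## 2. Preliminaries and problem setup

As in [1], a network with weighted adjacency matrix $G$ evolves as
$$
\mathbf x[k+1]=G\mathbf x[k]+\Pi\mathbf w[k],\qquad \mathbf x[0]=0,
$$
where $\Pi$ selects $r$ input nodes. Under hypothesis $H_j$, $j\in\{1,2\}$, the inputs $\mathbf w[k]$ are i.i.d. with an arbitrary known law $Q_j$ on $\mathbb R^r$.

A sensor at node $i$ records $x_i[k]+v_i[k]$ for $k=1,\dots,N$. The noise samples are i.i.d. with law $\nu$ and independent of the input. We write $v$ for one sample and $\varphi(t)=\mathbb E e^{itv}$.

Let $P_1,P_2$ be the laws of the measurements of a sensor set $\mathcal J$ under the two hypotheses. With equal priors, the error probability of the MAP detector is
$$
\mathbb P_e(\mathcal J)=\tfrac12-\tfrac14\|P_1-P_2\|. \tag{1}
$$

Split the nodes into a source set $\mathcal S$ containing the input nodes, a cutset $\mathcal C$, and a partitioned set $\mathcal P$, with no edge from $\mathcal S$ to $\mathcal P$. Then
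$$
\mathbf x_p[k+1]=G_{pp}\mathbf x_p[k]+G_{pc}\mathbf x_c[k]. \tag{2}
$$
The *absolute gain* across the cutset is
$$
\varrho=\Big\|\sum_{l\ge0}|G_{pp}^lG_{pc}|\Big\|_\star .
$$

**Definition 1.** ***(Cutset rule)*** The cutset is *optimal* if $\mathbb P_e(\mathcal C)\le\mathbb P_e(\mathcal P)$ for all $Q_1,Q_2$ and all $N$. The law $\nu$ *admits a cutset rule with threshold* $\gamma>0$ if the cutset is optimal in every network with $\varrho\le\gamma$.

For $A\in\mathbb R^{m\times r}$, the *layered network* $\mathcal L(A)$ has $r$ input nodes, $r$ cutset nodes and $m$ partitioned nodes, with $G_{pc}=A$ and $G_{pp}=0$. Each input node is joined to its own cutset node by a directed path of $d$ edges of weight one, for any fixed $d$. Here $\varrho=\|A\|_\star$. We call $\mathcal L(A)$ a *star* if $m=1$ or $r=1$.

**Example 1.** Let $A=[\,h\ \ h\,]$ with $h>0$. Two sensors read the two inputs, and one sensor farther away reads $h$ times their sum. For logistic noise the cutset is optimal when $h\le1/40$, by Theorem 4.4. For Laplace noise, $\varphi(t)=(1+t^2)^{-1}$, so $\varphi(t)/\varphi(ht)^2$ is unbounded. By Lemma 3.2, the far sensor then strictly outperforms the cutset for some hypotheses and horizon, however small $h$ is. $\square$

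## 3. Comparison of MAP detectors

This section relates optimality to a property of the noise. The two lemmas adapt classical arguments for location families [4, 5] to networks with i.i.d. binary hypotheses. Proofs are in the Appendix.

**Definition 2.** ***(Decomposition)*** A matrix $A\in\mathbb R^{m\times r}$ *decomposes* $\nu$ if there is a random vector $\boldsymbol\xi$, independent of $\mathbf v\sim\nu^r$, such that $A\mathbf v+\boldsymbol\xi\sim\nu^m$.

**Lemma 3.1.** ***(Decomposition implies optimality)*** If every matrix with $\|A\|_\star\le\gamma$ decomposes $\nu$, then $\nu$ admits a cutset rule with threshold $\gamma$.

**Lemma 3.2.** ***(Optimality implies decomposition)*** Let $A\neq0$, and suppose that the cutset of $\mathcal L(A)$ is optimal.

1. Every finite signed measure $\lambda$ on $\mathbb R^r$ satisfies
$$
\|(A\lambda)*\nu^m\|\le\|\lambda*\nu^r\|. \tag{3}
$$
2. If $\varphi$ is smooth and has no real zeros, then $A$ decomposes $\nu$. That is,
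$$
\psi_A(\mathbf t)=\frac{\prod_i\varphi(t_i)}{\prod_j\varphi((A^{\mathsf T}\mathbf t)_j)} \tag{4}
$$
is a characteristic function.

## 4. Network analysis under general sensor noise

### 4.1. Noise laws that admit a cutset rule

A *Young function* is an even convex function $\Omega:\mathbb R\to[0,\infty)$ with $\Omega(0)=0$ that is not identically zero. Its conjugate $\Omega^*(y)=\sup_t(ty-\Omega(t))$ takes values in $[0,\infty]$ and is finite near zero.

**Definition 3.** ***(Balanced noise)*** The law $\nu$ is *balanced* if it has a positive density $p$ with $\ln p$ Lipschitz, and there are $a>0$, $K\ge1$ and a Young function $\Omega$ such that $\mathbb E e^{a|v|}<\infty$ and:

- **(B1)** $p$ extends holomorphically to an open strip, possibly $\mathbb C$, containing every $x+iy$ with $\Omega^*(y)<\infty$, and
$$|p(x+iy)|\le K\,p(x)\,e^{\Omega^*(y)};$$
- **(B2)** for all $t\in\mathbb R$ and $|\theta|\le a$,
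$$|\varphi(t+i\theta)|\ge K^{-1}e^{-\Omega(Kt)}.$$

Shifting the Fourier integral of $p$ to height $y$ and optimizing over $y$, we obtain from (B1) that
$$
|\varphi(t+i\theta)|\le Ce^{-\Omega(t)},\qquad|\theta|\le a. \tag{5}
$$
This is the duality between growth and decay used by Gelfand and Shilov [9]. Condition (B2) says that (5) is sharp up to a rescaling of $t$. Thus a balanced density has exponential tails and is everywhere as smooth, relative to its own size, as its Fourier transform allows.

**Theorem 4.1.** ***(Performance of the cutset vs the partitioned set: arbitrary noise)*** For any probability law $\nu$ on $\mathbb R$, the following are equivalent.

1. $\nu$ admits a cutset rule with some threshold.
2. For some $\gamma>0$, the cutset is optimal in every star with $\varrho\le\gamma$.
3. For some $\gamma>0$, every real matrix of any size with $\|A\|_\star\le\gamma$ decomposes $\nu$.
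4. $\nu$ is Gaussian, possibly with zero variance, or balanced.

The implication $1\Rightarrow2$ is immediate, and $3\Rightarrow1$ is Lemma 3.1. The next two propositions give the remaining implications.

**Proposition 4.2.** ***(Necessity)*** Statement 2 implies statement 4.

**Proposition 4.3.** ***(Sufficiency)*** Statement 4 implies statement 3.

Composing two layers of stars does not give $2\Rightarrow3$. It produces entries $A_{ij}=b_{ij}c_{ij}$ with $\sum_i|b_{ij}|\le\gamma$ and $\sum_j|c_{ij}|\le\gamma$. For an $m\times m$ matrix this forces $\sum_{i,j}|A_{ij}|^{1/2}\le\gamma m$, which excludes the matrix with entries $\varepsilon/m$ when $m$ is large.

**Remark 1.** ***(Networks with large gain)*** The proof of Lemma 3.1 simulates the measurements of $\mathcal P$ from those of $\mathcal C$. It therefore covers arbitrary priors and input processes. It also applies to any finite $\varrho>0$ if the noise of the cutset sensors is multiplied by $\gamma/\varrho$. For balanced noise, precision proportional to the gain thus makes the cutset optimal. For Laplace noise, Example 1 shows that no finite precision does. $\square$

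**Remark 2.** ***(Choice of the gain)*** The gain in [1] is the $H_\infty$ norm of (2), which equals $\|A\|_2$ in $\mathcal L(A)$. With that gain, Cramér's theorem leaves only Gaussian noise. Indeed, a rule with threshold $\gamma$ would imply statement 2. Theorem 4.1 then allows us to apply Lemma 3.2 to $A=\gamma m^{-1/2}\mathbf 1_m$. After centering $v$, the function $\varphi(t/\sqrt m)^m/\varphi(\gamma t)$ is therefore a characteristic function. Letting $m\to\infty$ shows that $\gamma v$ is a factor of a Gaussian law, so $v$ is Gaussian [10]. $\square$

### 4.2. Explicit conditions on the edge weights

**Theorem 4.4.** ***(Logistic noise)*** A logistic law of any location and scale is decomposed by every matrix with $\|A\|_\star\le1/20$. Hence it admits a cutset rule with threshold $1/20$.

If $\|G_{pp}\|_\star<1$, submultiplicativity gives $\varrho\le\|G_{pc}\|_\star/(1-\|G_{pp}\|_\star)$. This yields a counterpart of [1, Lemma 4.5].

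**Corollary 4.5.** ***(Row and column sums)*** Let $\nu$ admit a cutset rule with threshold $\gamma$. The cutset is optimal if $\|G_{pp}\|_\star<1$ and
$$\|G_{pc}\|_\star\le\gamma\,(1-\|G_{pp}\|_\star).$$

For instance, consider a Toeplitz line with a one-node cutset and non-negative self, forward and backward weights $g_0,g_+,g_-$, where $g_+>0$. Under logistic noise, the cutset is optimal whenever $g_0+g_-+21g_+\le1$, for a line of any length.

## 5. Examples

The logistic density $p(x)=\frac12\operatorname{sech}^2x$ has $\varphi(t)=\frac{\pi t/2}{\sinh(\pi t/2)}$. The hyperbolic secant density $\frac1\pi\operatorname{sech}x$ has $\varphi(t)=\operatorname{sech}(\pi t/2)$. Since $|\cosh(x+iy)|\ge\cosh x\,|\cos y|$, both laws are balanced with $\Omega(t)=|t|$.

The sum of independent Laplace and $\mathcal N(0,\sigma^2)$ variables has a Lipschitz log-density. It satisfies $|p(x+iy)|\le p(x)e^{y^2/(2\sigma^2)}$ and $\varphi(t)=e^{-\sigma^2t^2/2}/(1+t^2)$. It is therefore balanced with $\Omega(t)=\sigma^2t^2/2$.

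Theorem 4.1 also identifies why other common laws fail.

| Sensor noise | Cutset rule | Reason |
|---|---|---|
| Gaussian | yes, $\gamma=1$ | $\Vert A\Vert_2\le\Vert A\Vert_\star$ |
| Logistic | yes, $\gamma=1/20$ | Theorem 4.4 |
| Hyperbolic secant; Gaussian plus Laplace | yes | balanced |
| Laplace | no | $p$ is not analytic |
| Student; Cauchy | no | no exponential moment |
| Bounded and non-constant; Gaussian plus uniform; non-Gaussian finite Gaussian mixture | no | tails too light for $\ln p$ to be Lipschitz |

## 6. Conclusion

A small absolute gain guarantees that a cutset is optimal for all hypotheses and horizons exactly when the sensor noise is Gaussian or balanced. Star networks already reveal every law that fails. We have not determined the best threshold for any balanced law, and we do not claim that $1/20$ is sharp.

## APPENDIX

*Proof of Lemma 3.1:* Stack the states at times $1,\dots,N$. By (2), $\mathbf X_{\mathcal P}=A\mathbf X_{\mathcal C}$, where $A$ is strictly lower triangular and block Toeplitz with blocks $G_{pp}^lG_{pc}$. Thus $\|A\|_\star\le\varrho\le\gamma$.

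Let $\mathbf Y_{\mathcal C}=\mathbf X_{\mathcal C}+\mathbf v$, and draw $\boldsymbol\xi$ independently as in Definition 2. Under either hypothesis,
$$A\mathbf Y_{\mathcal C}+\boldsymbol\xi=\mathbf X_{\mathcal P}+(A\mathbf v+\boldsymbol\xi)$$
has the law of $\mathbf Y_{\mathcal P}$. Processing cannot increase total variation, so (1) gives the claim. $\square$

*Proof of Lemma 3.2:*

**part 1)** First let $\lambda=\lambda_1-\lambda_2$ be a difference of probability measures. Put $\Delta=(A\lambda)*\nu^m$. Take $Q_j=(1-\varepsilon)\delta_{\mathbf x}+\varepsilon\lambda_j$ and $N=d+1+M$. Apart from pure noise, $\mathcal C$ records $M+1$ independent copies of $\mathbf w+\mathbf v$, and $\mathcal P$ records $M$ independent copies of $A\mathbf w+\mathbf v'$.

Let $B$ be the law of $A\mathbf x+\mathbf v'$. Use (1) and optimality, divide by $\varepsilon$, and let $\varepsilon\to0$. This gives
$$
\Big\|\sum_{k=1}^M B^{k-1}\otimes\Delta\otimes B^{M-k}\Big\|\le(M+1)\|\lambda*\nu^r\|.
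$$
Let $\|A\mathbf x\|_2\to\infty$. The $k$th summand then concentrates on the event that only the $k$th sample lies in a large fixed ball. These events are disjoint, so the left side tends to $M\|\Delta\|$. Letting $M\to\infty$ proves (3) for all $\lambda$ of total mass zero.

For general $\lambda$, apply this to $\lambda-\lambda*\delta_{\mathbf x}$ and let $\|A\mathbf x\|_2\to\infty$. The left side of (3) tends to $2\|(A\lambda)*\nu^m\|$, and the right side is at most $2\|\lambda*\nu^r\|$.

**part 2)** Let $k$ be a probability density on $\mathbb R^r$ whose transform $\hat k$ is smooth and compactly supported. Then $\hat k(\varepsilon\mathbf t)/\prod_j\varphi(t_j)$ is the transform of a real Schwartz function $\lambda$, and $\lambda*\nu^r$ is a probability measure.

By (3), $(A\lambda)*\nu^m$ has norm at most one. It also has total mass one, so it is a probability measure. Its transform is $\hat k(\varepsilon A^{\mathsf T}\mathbf t)\psi_A(\mathbf t)$. Let $\varepsilon\to0$ and apply Lévy's continuity theorem. $\square$

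*Proof of Proposition 4.2:* We may assume that $\gamma\le1$ and that $\nu$ is not a point mass.

**step 1) Exponential moments.** Choose a bounded continuous $f$ with $\mathbb Ef(v)\ne\mathbb Ef(v+\gamma)$. For large $R$, let $m=\lceil R\rceil$ and $A=(\gamma/m)\mathbf 1_m$. Let $\lambda$ be the difference of the uniform laws on $[0,1]$ and $[R,R+1]$.

For $x$ in these two intervals, $\mathbb Ef(\gamma x/m+v)$ converges uniformly to $\mathbb Ef(v)$ and $\mathbb Ef(v+\gamma)$, respectively. Hoeffding's inequality for $\sum_if(\gamma x/m+v_i)$ therefore gives $\|(A\lambda)*\nu^m\|\ge2-4e^{-cR}$.

Let $u$ be uniform on $[0,1]$ and independent of $v$, and let $\tilde p\le1$ be the density of $v+u$. By (3),
$$
\int\tilde p(y)\tilde p(y-R)\,dy\le\int\min\{\tilde p(y),\tilde p(y-R)\}\,dy\le2e^{-cR}.
$$
The left side is the symmetric density of the difference of two independent copies of $v+u$. That difference thus has exponential moments. By independence, $\mathbb Ee^{a_0|v|}<\infty$ for some $a_0>0$, and $\varphi$ is holomorphic for $|\operatorname{Im}z|<a_0$.

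**step 2) Stars decompose $\nu$.** Suppose $\varphi(t_0)=0$ with $t_0$ real, and let $\lambda(dx)=e^{-it_0x}\mathbf 1_{|x|\le R}\,dx$. The density of $\lambda*\nu$ at $y$ has modulus at most $\mathbb E|\mathbf 1_{|y-v|\le R}-\mathbf 1_{|y|\le R}|$. Hence $\|\lambda*\nu\|\le2\mathbb E|v|$.

Apply (3) with $A=h\in(0,\gamma]$ to the real and imaginary parts of $\lambda$. Evaluating the Fourier transform at $t_0/h$ gives $2R|\varphi(t_0/h)|\le4\mathbb E|v|$ for every $R$. So $\varphi$ vanishes on a half-line, which contradicts holomorphy. By Lemma 3.2, every row or column vector $A$ with $\|A\|_\star\le\gamma$ decomposes $\nu$.

For $|\theta|\le a_0$, define
$$\omega(t+i\theta)=-\ln\frac{|\varphi(t+i\theta)|}{\varphi(i\theta)}\ge0.$$
The factor $\boldsymbol\xi$ has every exponential moment that $\nu^m$ has, and its characteristic function obeys $|\psi_A(\mathbf t+i\boldsymbol\theta)|\le\psi_A(i\boldsymbol\theta)$. For these $A$ it follows that
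$$
\sum_j\omega((A^{\mathsf T}\mathbf z)_j)\le\sum_i\omega(z_i),\qquad|\operatorname{Im}z_i|\le a_0. \tag{6}
$$

**step 3) Decay of $\varphi$.** For $t>0$, let $F(t)=\sup_{0<s\le t}\omega(s)/s$, which is finite and non-decreasing. Then $\Omega_0(t)=\int_0^{|t|}F$ is a Young function, since $\nu$ is not a point mass.

For $0<s\le t$, apply (6) at $z=2t/\gamma$ to the row with $\lceil t/s\rceil$ entries equal to $\gamma s/(2t)$. This gives $(t/s)\omega(s)\le\omega(2t/\gamma)$. Therefore
$$
\Omega_0(t)\le tF(t)\le\omega(2t/\gamma),\qquad\omega(t)\le tF(t)\le\Omega_0(2t).
$$

Next apply (6) to $A=(\gamma/2)\mathbf 1_2$, with $z_1=t+i\theta$ and $z_2=i(2\theta'/\gamma-\theta)$. Since $\omega(z_2)=0$,
$$
\omega(\gamma t/2+i\theta')\le\omega(t+i\theta),\qquad|\theta|,|\theta'|\le a:=\gamma a_0/4. \tag{7}
$$
Put $\Omega_1(t)=\Omega_0(\gamma^2t/4)$. The last two displays give
$$
\Omega_1(t)\le\omega(t+i\theta)\le\Omega_0(4t/\gamma),\qquad|\theta|\le a. \tag{8}
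$$

In particular, $\nu$ has a smooth, bounded, uniformly continuous density $p$. Shift the Fourier inversion integral to $\theta=\pm a$, and use $ty-\Omega_1(t)\le\Omega_1^*(2y)-\Omega_1(t/2)$. This shows that $p$ is holomorphic in the interior of $\{x+iy:\Omega_1^*(2y)<\infty\}$, with
$$
|p(x+iy)|\le Ce^{-a|x|+\Omega_1^*(2y)}. \tag{9}
$$

**step 4) A light tail forces Gaussian noise.** Let $a_\pm=\sup\{\theta:\mathbb Ee^{\pm\theta v}<\infty\}$, and suppose one of them is infinite. Since $A=-\gamma$ decomposes $\nu$, so is the other. Thus $\varphi$ is entire.

If $\varphi(z_0)=0$, the identity $\varphi(z)=\varphi(hz)\psi_h(z)$ gives $\varphi(z_0/h)=0$ for all $h\in(0,\gamma]$. Hence $\varphi$ has no zeros. Moreover, (7) now holds for all $\theta,\theta'$. Taking $\theta=0$ and $t\to0$ bounds the second derivative of $\ln\varphi(i\theta')$ by $4\operatorname{Var}(v)/\gamma^2$. So $\varphi$ has order at most two, and Hadamard's factorization theorem shows that $\nu$ is Gaussian.

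From now on, assume $0<a_\pm<\infty$.

**step 5) $\ell=\ln p$ is Lipschitz.** Let $V(u)=\max\{a_+u,-a_-u\}$, which is subadditive. Fix $y_1\in\mathbb R$ and $0<\varepsilon\le1/2$. Let $y_0$ maximize $\gamma\ell(y)-(1-\varepsilon)V(y_1-y)$, where $\ell=-\infty$ at any zeros of $p$. A maximizer exists, satisfies $p(y_0)>0$, and stays bounded as $\varepsilon\to0$. We claim that
$$
\gamma\ell(y_0)-\gamma\ell(y_1)\le(1+\varepsilon)V(y_1-y_0). \tag{10}
$$

Assume $y_0\ne y_1$, since otherwise (10) is trivial. Put
$$g_m(s)=\big(p(y_0+\gamma s/m)/p(y_0)\big)^m.$$
Maximality and subadditivity give
$$
g_m(s)\le e^{(1-\varepsilon)V(-s)}. \tag{11}
$$
Also $g_m(s)\to e^{\gamma\ell'(y_0)s}$ locally uniformly, so $\int_0^1g_m\ge2c_0>0$ for large $m$.

We first show that $g_m$ is a uniform limit of densities of measures $\nu*\kappa$ with $\kappa\ge0$. By step 2, we may write $\mathbf v'=(\gamma/m)v\mathbf 1_m+\boldsymbol\xi\sim\nu^m$. Give the point $\mathbf b+(y_0+\gamma s/m)\mathbf 1_m$, with $\mathbf b\perp\mathbf 1_m$, the coordinates $(\mathbf b,s)$. Then $\mathbf v'$ and $\boldsymbol\xi$ have the same $\mathbf b$, and their $s$-coordinates differ by the independent variable $v$.

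On the event that $\mathbf b$ lies in a small ball around zero, the $s$-coordinate of $\mathbf v'$ therefore has a law of the form $\nu*\kappa$. Its density is proportional to the average of $\prod_ip(b_i+y_0+\gamma s/m)$ over the ball. Normalize and shrink the ball. The convergence to $g_m$ is uniform because $p$ is bounded and uniformly continuous.

For every sufficiently close approximant, (11) implies $\kappa([n,n+1])\le Ce^{(1-\varepsilon)V(-n)}$ for $n\in\mathbb Z$, with $C$ independent of $m$. Furthermore,
$$
c_0\le(\nu*\kappa)([0,1])\le\sum_n\kappa([n,n+1])\,\nu([-n-1,1-n]).
$$
Since $\mathbb Ee^{(1-\varepsilon)V(v)}<\infty$, the tails of this sum are uniformly small. So $\kappa([-D,D])\ge c$ for some $c,D$ independent of $m$ and of the approximant. Passing to the limit,
$$
\int_{n-D}^{n+1+D}g_m(s)\,ds\ge c\,\nu([n,n+1]),\qquad n\in\mathbb Z. \tag{12}
$$

By the definition of $a_\pm$, infinitely many integers $n$ with the sign of $y_1-y_0$ satisfy $\nu([n,n+1])\ge e^{-(1+\varepsilon)V(n)}$. Along them, take $m=\lfloor\gamma n/(y_1-y_0)\rfloor$. Then $y_0+\gamma s/m\to y_1$ uniformly on the interval in (12), and $V(n)/m\to V(y_1-y_0)/\gamma$. Taking $m$th roots in (12) proves (10). In particular, $p(y_1)>0$.

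For any $y$, maximality and (10) now give
$$
\gamma\ell(y)-(1-\varepsilon)V(y_1-y)\le\gamma\ell(y_1)+2\varepsilon V(y_1-y_0).
$$
Letting $\varepsilon\to0$ shows that $\ell$ is Lipschitz with constant $L=\max\{a_+,a_-\}/\gamma$.

**step 6) The relative bound.** Choose $h\in(0,\gamma]$ with $a/h\ge L+1$, and write $hv+\xi\sim\nu$. Then
$$p(x)=h^{-1}\,\mathbb E\,p((x-\xi)/h).$$
Since $p$ is positive and continuous, this identity gives
$$\Pr[|\xi-u|\le1]\le Cp(u)\le Cp(x)e^{L|u-x|}.$$
Summing over unit intervals, $\mathbb Ee^{-(L+1)|x-\xi|}\le Cp(x)$. Continue the identity holomorphically and use (9) to obtain
$$
|p(x+iy)|\le Cp(x)e^{\Omega_1^*(2y/h)}.
$$
Thus (B1) holds with $\Omega(t)=\Omega_1(ht/4)$, whose conjugate is $\Omega_1^*(4y/h)$. The upper bound in (8) gives (B2) for large $K$. Hence $\nu$ is balanced. $\square$

The two remaining proofs construct a function with transform (4) and show that it is positive. We first represent $1/\varphi$ by complex shifts. Call a complex measure $\mu$ on $\mathbb C$ *symmetric* if $\mu(\overline E)=\overline{\mu(E)}$, where bars denote complex conjugation.

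**Lemma A.1.** ***(Inverse of a balanced law)*** If $\nu$ is balanced, there are $b>0$ and a symmetric complex measure $\mu$ such that, for all real $t$,
$$
\int e^{ity}\mu(dy)=\frac1{\varphi(t)},\qquad\int e^{b|y|+\Omega^*(b\operatorname{Im}y)}\,|\mu|(dy)<\infty. \tag{13}
$$

*Proof:* Let $\chi(z)=c\,\varphi(32Kz)$, normalized so that $\int_{\mathbb R}\chi=1$. This is possible because $\int_{\mathbb R}\varphi=2\pi p(0)>0$. For $\tau\in\mathbb R$, let $\eta=\eta(\tau)$ be the right derivative of $\tau\mapsto\Omega(4K\tau)$. Then
$$\eta\tau=\Omega(4K\tau)+\Omega^*\big(\tfrac{\eta}{4K}\big).$$
On the strip $|\operatorname{Im}z|\le a':=a/(64K)$, define
$$g_\tau(z)=\chi(z-\tau)\,e^{-\eta z}/\varphi(z).$$

Write $\operatorname{Re}z=\tau+u$. We have
$$
\Omega(K(\tau+u))\le\Omega(2K\tau)+\Omega(2Ku),\qquad-\eta u\le\Omega(8Ku)+\Omega^*\big(\tfrac\eta{8K}\big).
$$
Combine these with (5), (B2), and the superadditivity of $\Omega$ and $\Omega^*$ on $[0,\infty)$. The result is
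$$
|g_\tau(z)|\le C\exp\Big(-\Omega(16Ku)-\Omega(2K\tau)-\Omega^*\big(\tfrac\eta{8K}\big)\Big).
$$
By a contour shift, $g_\tau$ is the Fourier transform of a function $k_\tau$ satisfying
$$
|k_\tau(x)|\le C\exp\Big(-a'|x|-\Omega(2K\tau)-\Omega^*\big(\tfrac\eta{8K}\big)\Big).
$$

Let $\mu$ be the image of $k_\tau(x)\,dx\,d\tau$ under $y=x-i\eta(\tau)$. For $b=\min\{a'/2,1/(16K)\}$, we have
$$b|\eta|+\Omega^*(b\eta)\le\Omega(1)+\Omega^*\big(\tfrac\eta{8K}\big).$$
This proves the integrability in (13). It also makes $e^{ity}$ integrable, because $t\eta\le\Omega(t/b)+\Omega^*(b\eta)$. Therefore
$$
\int e^{ity}\mu(dy)=\int g_\tau(t)e^{\eta t}\,d\tau=\frac1{\varphi(t)}.
$$
Finally, average $\mu$ with $E\mapsto\overline{\mu(\overline E)}$. This preserves (13), since $\varphi(-t)=\overline{\varphi(t)}$. $\square$

Given a symmetric $\mu$ with transform $1/\varphi$, our candidate density for $\boldsymbol\xi$ is
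$$
q(\mathbf x)=\int\prod_{i=1}^mp\big(x_i-(A\mathbf y)_i\big)\,\mu^r(d\mathbf y). \tag{14}
$$
Fix $\mathbf x$ and put $f_i(z)=p(x_i-z)/p(x_i)$. Regard the rows $i$ and columns $j$ of $A$ as the vertices of a complete bipartite graph. For a vertex set $U$ and $\mathbf s\in[0,1]^{m\times r}$, define
$$
Z_U(\mathbf s)=\int\prod_{i\in U}f_i(z_i)\prod_{j\in U}\mu(dy_j),\qquad z_i=\sum_{j\in U}s_{ij}A_{ij}y_j .
$$
These numbers are real because $\mu$ is symmetric. For the full vertex set, $Z_U(\mathbf 1)=q(\mathbf x)/\prod_ip(x_i)$.

For a tree $T$ in this graph with vertex set $U$ and degrees $d_u$, write $\partial_T=\prod_{ij\in T}\partial/\partial s_{ij}$. Differentiation under the integral, justified in each application below, gives
$$
\partial_TZ_U=\prod_{ij\in T}A_{ij}\int\prod_{i\in U}f_i^{(d_i)}(z_i)\prod_{j\in U}y_j^{d_j}\,\mu(dy_j). \tag{15}
$$

The next lemma combines the forest formula of [11, 12] with a standard induction for polymer models [13].

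**Lemma A.2.** ***(Positivity)*** Let $\|A\|_\star\le\gamma$. Suppose that each $Z_U$ is smooth and that, for every tree with at least one edge and every $\mathbf s$,
$$
|\partial_TZ_U(\mathbf s)|\le\prod_{ij\in T}|A_{ij}|\prod_{i\in U}\alpha_{d_i}\prod_{j\in U}\beta_{d_j}, \tag{16}
$$
where $\alpha_d,\beta_d\ge0$. Put $\alpha(X)=\sum_{d\ge1}\alpha_dX^d/d!$ and $\beta(Y)=\sum_{d\ge1}\beta_dY^d/d!$. If some $X,Y>0$ satisfy
$$
\alpha(X)\le\tfrac12,\quad\beta(Y)\le\tfrac12,\quad2\gamma\alpha'(X)\le Y,\quad2\gamma\beta'(Y)\le X, \tag{17}
$$
then $q(\mathbf x)>0$.

*Proof:* Let $Z$ be a smooth function of variables $s_e\in[0,1]$ indexed by the pairs in a finite set. The forest formula [11, 12] states that
$$
Z(\mathbf 1)=\sum_{\text{forests }F}\ \int_{[0,1]^F}(\partial_FZ)(\mathbf s^F(\mathbf t))\,d\mathbf t .
$$
Here $s_e^F(\mathbf t)$ is the minimum of $\mathbf t$ along the path in $F$ joining the ends of $e$, and is zero if there is no such path.

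For $Z_U$, only bipartite forests contribute, and each term factors over the trees of the forest. An isolated vertex contributes $f_i(0)=1$ or $\mu(\mathbb C)=1$. Abbreviate $Z_U(\mathbf 1)$ to $Z_U$. Grouping the forests by the tree that contains a given $u\in U$, we get
$$
Z_U=Z_{U\setminus\{u\}}+\sum_{T\ni u}w(T)\,Z_{U\setminus V_T}. \tag{18}
$$
The sum is over trees with $|T|\ge1$ edges and vertex set $V_T\subseteq U$. Each $|w(T)|$ is at most the right side of (16) for $T$.

We claim that $\sum_{T\ni u}2^{|T|}|w(T)|\le\frac12$. Root $T$ at $u$, and assign a factor $2$ to every other vertex. The total weight of the subtrees hanging from a non-root row is at most $2\alpha'(X)$, and from a non-root column at most $2\beta'(Y)$. This follows by induction on the depth, dropping the requirement that subtrees be disjoint. For a row $i$, summing over sets of $k$ children gives at most
$$
2\sum_{k\ge0}\frac{\alpha_{k+1}}{k!}\Big(2\beta'(Y)\sum_j|A_{ij}|\Big)^k\le2\alpha'(X),
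$$
and columns are treated in the same way. At the root, the corresponding sum is at most $\alpha(X)$ or $\beta(Y)$. This proves the claim.

We now show by induction on the size of $U$, starting from $Z_\emptyset=1$, that $Z_U\ge\frac12Z_{U\setminus\{u\}}>0$ for all $u\in U$. The induction hypothesis gives $0<Z_{U\setminus V_T}\le2^{|T|}Z_{U\setminus\{u\}}$. Inserting this and the claim in (18) completes the step. $\square$

*Proof of Proposition 4.3:* If $\nu$ is Gaussian with variance $\sigma^2$ and $\|A\|_\star\le1$, take $\boldsymbol\xi$ Gaussian with covariance $\sigma^2(I-AA^{\mathsf T})$ and the appropriate mean, as in [7].

Now let $\nu$ be balanced. Let $L\ge1$ be a Lipschitz constant of $\ln p$, and take $\mu$ and $b$ from Lemma A.1. Fix $\delta>0$ with $\Omega^*(2\delta)<\infty$. By (B1) and Cauchy's estimate on circles of radius $\delta$,
$$
|f_i^{(d)}(z)|\le C_1\,d!\,\delta^{-d}\,e^{L|z|+\Omega^*(2\operatorname{Im}z)},\qquad d\ge0,
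$$
with $C_1$ independent of $\mathbf x$.

Let $\|A\|_\star\le\gamma\le b/(2L)$. Convexity and the row sum bound give
$$\Omega^*(2\operatorname{Im}z_i)\le\sum_{j\in U}\frac{|A_{ij}|}{\gamma}\,\Omega^*(2\gamma\operatorname{Im}y_j).$$
The column sum bound then gives
$$
\sum_{i\in U}\big(L|z_i|+\Omega^*(2\operatorname{Im}z_i)\big)\le\sum_{j\in U}\big(\tfrac b2|y_j|+\Omega^*(b\operatorname{Im}y_j)\big).
$$
Together with (13), these estimates show that all arguments lie almost everywhere in the domain of $p$. They also show that the integrand of (14) is absolutely integrable in $(\mathbf x,\mathbf y)$, and that $Z_U$ may be differentiated under the integral to any order.

A contour shift gives $\int e^{itx}p(x-z)\,dx=e^{itz}\varphi(t)$. By Fubini's theorem and (13), the transform of $q$ is $\psi_A$. In particular, $\int q=1$.

By (15), the bound (16) holds with
$$\alpha_d=C_1\,d!\,\delta^{-d},\qquad\beta_d=C_2\,d!\,(2/b)^d,$$
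where $C_2$ is the second integral in (13). The series $\alpha$ and $\beta$ converge near zero, vanish at zero, and depend only on $\nu$. Choose $X,Y$ small enough for the first two conditions in (17), and then $\gamma$ small enough for the last two. Lemma A.2 gives $q>0$ everywhere. Hence $q$ is a probability density, and $A$ decomposes $\nu$. $\square$

*Proof of Theorem 4.4:* Decomposition is unaffected by shifting and scaling the noise, so let $p(x)=\frac12\operatorname{sech}^2x$ and $\gamma=1/20$. Then $1/\varphi$ is the transform of the uniform probability measure $\mu$ on the segment $i[-\pi/2,\pi/2]$.

Each $z_i$ is purely imaginary, with $|z_i|\le\pi/40$. Hence $Z_U$ is smooth, and (14) has transform $\psi_A$ as before. For such $z$, we have $|f_i(z)|\le\sec^2(\pi/40)$ and $|\tanh(x_i-z)|\le1$. Moreover,
$$
f_i(z+\zeta)=f_i(z)\big(\cosh\zeta-\tanh(x_i-z)\sinh\zeta\big)^{-2}.
$$
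The Taylor coefficients of the last factor are bounded in modulus by those of $(2-e^\zeta)^{-2}$. With $\beta_d=\int|y|^d\mu(dy)$, the bound (16) therefore holds for
$$
\alpha(X)=\sec^2\!\big(\tfrac{\pi}{40}\big)\big((2-e^X)^{-2}-1\big),\qquad\beta(Y)=\frac{e^{\pi Y/2}-1}{\pi Y/2}-1.
$$
At $X=0.12$ and $Y=0.35$,
$$
\alpha(X)<0.32,\qquad\beta(Y)<0.34,\qquad\alpha'(X)<3.42,\qquad\beta'(Y)<1.15 .
$$
Thus (17) holds with $\gamma=1/20$. Lemmas A.2 and 3.1 complete the proof. $\square$
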